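# An (11/4 + ε)-approximation for machine scheduling with resource dependent processing times

Claude

*Autonomous unpublished manuscript*

**Abstract** We study non-preemptive makespan minimization on unrelated parallel machines that share one discrete renewable resource. The processing time of a job depends on its machine and on the number of resource units that it holds while it runs. Grigoriev, Sviridenko and Uetz gave a 3.75-approximation algorithm for this problem, and to our knowledge no better guarantee has been found since. We give a deterministic polynomial time $(11/4+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$. The number of machines and the supply of the resource are part of the input. The algorithm rounds a linear program that is built around a coarse description of an optimal schedule. The rounding may overload a machine by one job, but it ensures that the most overloaded machines carry little of the remaining resource demand. We then describe two ways to schedule the rounded solution, and show that one of them always meets the bound.

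## 1. Introduction

In the problem $R||C_{\max}$, each of $n$ jobs has to be placed on one of $m$ machines, processing times depend on the machine, and the last job should finish as early as possible. Lenstra, Shmoys and Tardos [13] gave a 2-approximation algorithm and proved that no guarantee below $3/2$ is possible unless P=NP.

We consider the extension in which the machines share $k$ units of a renewable resource, such as staff or electric power. A job $j$ that runs on machine $i$ and holds $s$ units takes time $p_{ijs}$. It keeps these units until it completes, and at most $k$ units can be in use at any moment. A schedule must therefore choose a machine, an amount of the resource and a starting time for every job.

The algorithm of Grigoriev, Sviridenko and Uetz [6] has guarantee 3.75, which is the sum of two terms. After LP rounding, a machine may be busy for twice the optimal makespan. It may also wait for the resource for 1.75 times the optimal makespan. If the two terms are bounded separately, and the second one by the optimum itself, the result is still 3. We get below 3 by arranging that the machines which are busy longest wait least.

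## 2. History, related work and results

The first constant guarantee for the problem was 6.83 [5]. Kumar, Marathe, Parthasarathy and Srinivasan [12] obtained a randomized 4-approximation algorithm, and [6] gave the deterministic bound 3.75. The survey of related work in [10] lists no later improvement for unrelated machines, and we are not aware of one.

**Related work.** More is known in special cases. For identical machines, Kellerer [11] gave a $(3.5+\varepsilon)$-approximation algorithm. Jansen, Maack and Rau [9] gave an asymptotic approximation scheme, whose additive term depends on the largest processing time. For dedicated machines, where the machine of each job is prescribed, Grigoriev and Uetz [7] obtained the guarantee $3+\varepsilon$, also for compactly encoded time-resource tradeoffs. If the machines are identical and each job has a fixed resource requirement, Niemeier and Wiese [15] achieved $2+\varepsilon$, and Jansen and Rau [10] achieved $3/2+\varepsilon$.

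**Results and methodology.** Our result is Theorem 1: for every fixed $\varepsilon>0$, the unrelated machine problem has a deterministic polynomial time $(11/4+\varepsilon)$-approximation algorithm. The degree of the polynomial depends on $\varepsilon$ and is very large.

Section 3 sets up a linear program around a constant-size description of an optimal schedule. The tools used there are familiar: a target makespan as in dual approximation [8], a gap between large and small sizes and a guessed resource profile as in [10], and a sampled form of linear grouping [2].

Section 4 contains the rounding procedure. Its basic step comes from [12] and [6, Lemma 4], and it gives the additive guarantee of one job per machine known from [13,16]. We preserve a constant number of side constraints by guessing their largest contributors, as is done in [4] and, for unrelated machines, in [1]. The new part is a bound on how the overload is distributed. Each overloaded machine receives a *margin* $v\in[0,1]$, and its load is at most about $2-v$ times the target. Apart from one job per machine, the machines of margin at most $v$ carry at most about a fraction $v$ of the relevant resource demands.

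Section 5 develops three scheduling subroutines. One of them uses the fact, also exploited in [10], that a job longer than half the makespan runs at the midpoint of the schedule. Section 6 combines the subroutines into two schedules and proves the theorem. Section 7 treats special cases, and Section 8 lists open problems.

## 3. Problem definition and LP relaxation

A *mode* of job $j$ consists of a machine $i$, an amount $s\in\{0,\dots,k\}$ and a positive integer processing time $p_{ijs}$. The input lists the modes of each job. In the model of [6], these are the breakpoints of the non-increasing functions $s\mapsto p_{ijs}$. A job that can be processed in zero time may be deleted. A schedule selects a mode and a starting time for each job, so that no machine runs two jobs at once and at most $k$ units are held at any time. The optimal makespan is an integer.

Fix a target makespan $C$ and delete all modes with $p_{ijs}>C$. A mode has *length* $p=p_{ijs}/C$, *width* $r=s/k$ and *area* $a=pr$. The *usage* of a schedule at a given time is the total width of the running jobs, and it must not exceed 1. From now on the target makespan is 1.

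We assume that $1/\varepsilon\ge100$ is an integer. The notation $O(\cdot)$ hides absolute constants only. For a unit fraction $\gamma\le\varepsilon^2$, put
$$\zeta=\frac{\varepsilon^2\gamma}{4},\quad N=\frac1{\gamma\zeta^2},\quad \lambda=\frac{\varepsilon\gamma}{N},\quad K=\frac{3}{\gamma\lambda},\quad \Lambda=\frac{12000K^2}{\varepsilon^4\lambda},\quad \delta=\frac{\varepsilon^4\lambda}{K\Lambda}.$$
What matters about these values is that $\delta$ is chosen last and is small compared with all the others. Let $\gamma_0=\varepsilon^2$, and let $\gamma_{h+1}$ be the value of $\delta$ that belongs to $\gamma=\gamma_h$. We only use the values $\gamma=\gamma_h$ with $h<2/\varepsilon^2$.

Divide $[0,1)$ into *cells* of length $\varepsilon\gamma$, and each cell into $N$ *slices* of length $\lambda$. A *window* is a nonempty interval that is a union of cells. A mode is *long* if $p>\gamma$. It *fits* the window $I$ if $|I|\ge(1-2\varepsilon)p$.

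**Frames.** A *frame* consists of a value of $\gamma$ and the following data.

- A partition of the machines into at most $1/\gamma$ *heavy* machines, at most $1/\delta$ *medium* machines, and the remaining *light* machines.
- For each slice $\sigma$, a set of *boxes*, each with a width. There is at most one box for each heavy machine. In addition there are at most $1/\varepsilon$ *pool boxes*, each of width greater than $\varepsilon$, which the light machines share. Their total width is denoted by $W_\sigma$.
- For each window $I$, a width $r_I$ and an integer $n_I\in\{0,\dots,n\}$. We put $R_I=(n_I+\Lambda)r_I$.
- At most $2/\delta^2$ *preassigned* jobs, each with a mode and one of three roles. A *pinned* job is on a heavy machine and comes with a window that it fits. A *leftover* job is on a heavy or medium machine. A *narrow* job is on a light machine, and has $r\le\varepsilon$ and $a\le\delta$.

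The windows of the pinned jobs of a machine must be disjoint, and must contain no slice with a box of that machine. Moreover, every slice $\sigma$ must satisfy
$$\sum_{\text{boxes }\beta\text{ of }\sigma}\operatorname{width}(\beta)\;+\sum_{\substack{j\text{ pinned to a}\\ \text{window containing }\sigma}} r_j\;+\;\sum_{I\supseteq\sigma}R_I\;\le\;1. \tag{1}$$
Every width in a frame is zero or the width of a mode. Hence, for fixed $\varepsilon$, all frames can be listed in polynomial time. We write $\omega=\lambda\sum_\sigma W_\sigma$ for the area of the pool boxes.

**Linear programming relaxation.** An *option* is a mode together with a role. A preassigned job has only the option given by the frame. The other jobs, and their options, are called *free*. The free options are as follows.

- On a heavy or medium machine, only modes with $p\le\delta$ are admitted. Such a mode may be a leftover, or may be put into a box of that machine of width at least $r$.
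- On a light machine, only modes with $a\le\delta$ are admitted. If $r>\varepsilon$, the mode may be a leftover, or may be put into a pool box of width at least $r$. If $r\le\varepsilon$, its role is narrow. A long narrow mode must also name a window $I$ that it fits and that has $r\le r_I$.

Thus every free option has area at most $\delta$, and every option in a box has length at most $\delta/\varepsilon$. Every long free option is narrow and lies on a light machine.

Let $E_j$, $E_i$, $E_\beta$ and $E_I$ be the sets of options of job $j$, on machine $i$, in box $\beta$, and of free options naming window $I$. The linear program of the frame asks for $x\ge0$ with
$$\begin{aligned}
\textstyle\sum_{e\in E_j}x_e&=1&&\text{for all jobs } j,&&(2)\\
\textstyle\sum_{e\in E_i}p_ex_e&\le1&&\text{for all machines } i,&&(3)\\
\textstyle\sum_{e\in E_i}a_ex_e&\le\delta&&\text{for all light machines } i,&&(4)\\
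\textstyle\sum_{e\in E_\beta}p_ex_e&\le\lambda+\delta/\varepsilon&&\text{for all boxes }\beta,&&(5)\\
\textstyle\sum_{e\in E_I}r_ex_e&\le n_Ir_I&&\text{for all windows } I,&&(6)\\
\textstyle\sum_{e\text{ leftover}}a_ex_e&\le2\varepsilon^2,&&&&(7)\\
\textstyle\sum_{e\text{ not in a pool box}}a_ex_e&\le1-\omega+\varepsilon.&&&&(8)
\end{aligned}$$
There are fewer than $K$ constraints (5)–(8). By (5) and (8), every solution has total area $\sum_e a_ex_e\le2$.

**Lemma 1.** *If there is a schedule of makespan at most 1, then the linear program of some frame is feasible.*

*Proof.* Fix such a schedule. Its total area is at most 1. Given $\gamma=\gamma_h$, call a machine heavy if its jobs have total area greater than $\gamma$, light if this area is at most $\delta$, and medium otherwise. Declare as leftovers all jobs on medium machines, and all jobs on heavy machines with length in $(\delta,\gamma]$. Each job is a leftover for at most two values of $h$. So we can choose $h<2/\varepsilon^2$ such that the leftovers have area at most $\varepsilon^2$. Preassign the leftovers of length greater than $\delta$.

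Give each long job the window formed by the cells inside its processing interval. This window has length at least $p-2\varepsilon\gamma$, so the job fits it. Pin the long jobs on heavy machines. The jobs preassigned so far are longer than $\delta$ and lie on at most $1/\delta$ machines, so there are at most $1/\delta^2$ of them.

Jobs of width at most $\varepsilon$ on light machines are narrow. For a window $I$, consider the long narrow jobs with this window. If there are at most $\Lambda+1$ of them, preassign them all and put $r_I=n_I=0$. Otherwise preassign the $\Lambda+1$ widest, and let $r_I$ be the smallest of their widths. Let $n_I$ be the smallest nonnegative integer for which $n_Ir_I$ is at least the total width of the others. Then (6) holds, and $R_I$ is at most the total width of all long narrow jobs with window $I$.

The remaining jobs form *groups*. Each heavy machine has the group of its jobs of length at most $\delta$. The *pool* consists of the jobs of width greater than $\varepsilon$ on light machines. We describe the groups by functions of time, called *lanes*. A heavy machine has one lane, whose value is the width of its running group job. The pool has $1/\varepsilon$ lanes, and the value of the $l$th one is the $l$th largest width of a running pool job. A lane has value $-1$ when there is no such job. There are at most $2/\gamma$ lanes.

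We use the Dvoretzky–Kiefer–Wolfowitz inequality [14]. For $N$ independent samples from a real distribution, it states that with probability at least $1-2e^{-2N\zeta^2}$, the empirical frequency of every half-line is within $\zeta$ of its probability. Since $(4/\gamma)e^{-2N\zeta^2}<1$, each cell contains $N$ time points for which this conclusion holds for all lanes at once. Match these points with the slices of the cell. For each lane with nonnegative value at such a point, create a box of that width in the matched slice.

Every job counted in (1) runs at the point matched with $\sigma$, so (1) holds. A heavy machine gets no box inside the window of one of its pinned jobs. Moreover, for a group with $\nu$ lanes and any $r\ge0$,
$$\bigl|\,\lambda\cdot\#\{\text{its boxes of width}\ge r\}-(\text{total length of its jobs of width}\ge r)\,\bigr|\le\nu\zeta. \tag{9}$$

Remove jobs from each group, widest first, until their total length reaches $\nu\zeta$ or the group is empty. The removed jobs have total length at most $(2/\gamma)(\zeta+\delta/\varepsilon)\le\varepsilon^2$. Make them leftovers; then (7) holds.

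Lay the other jobs of the group end to end by non-increasing width. Do the same with its boxes, viewed as intervals of length $\lambda$. Put each job into the box that contains its left endpoint. By (9) this box exists and is wide enough, and (5) holds.

Integrating (9) over $r\in[0,1]$ shows that the pool had area at least $\omega-\zeta/\varepsilon$ before the removal. This gives (8). Constraints (2)–(4) are immediate. □

## 4. The rounding procedure

Fix a frame and a solution $x$ of its linear program. For a vector $c$ and a set $S$ of options, write $c(S)=\sum_{e\in S}c_e$. Call $c\ge0$ *tracked* if it vanishes outside the light machines and satisfies $c_e\le a_e/\varepsilon$ for all $e$. For $v\in[0,1]$, let
$$\psi(v)=\frac1{\max\{v,\varepsilon\}}.$$

**Lemma 2.** *Let at most $K$ nonnegative vectors be given. In polynomial time we can choose one option for each job, giving a set $S_i$ on each machine $i$, together with a set $M^+$ of light machines. Each $i\in M^+$ receives a long free option $e_i\in S_i$ and a number $v_i\in[0,1]$, and the following hold.*

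*(a) $p(S_i)\le1+\varepsilon$ for $i\notin M^+$, and $p(S_i)\le1+\varepsilon+(1-v_i)p_{e_i}$ for $i\in M^+$.*

*(b) $a(S_i)\le5\delta$ for every light machine $i$.*

*(c) Each given vector $c$ satisfies $\sum_ic(S_i)\le c\cdot x+\Lambda\max\{c_e\mid e\text{ free}\}$.*

*(d) Each given vector $c$ that is tracked satisfies*
$$\sum_{i\in M^+}\psi(v_i)\,c(S_i\setminus\{e_i\})\;\le\;\sum_{i\in M^+}c(S_i\setminus\{e_i\})+\sum_{i\notin M^+}c(S_i)+\varepsilon\lambda.$$

We call the machines in $M^+$ *overloaded*. The job of $e_i$ is the *extra job* of machine $i$, and $v_i$ is its *margin*. The proof needs two auxiliary lemmas. The first is the usual property of basic solutions.

**Lemma 3.** *Suppose that each machine has a probability distribution on a list of alternatives, and that $L$ functions map the alternatives to $[-b,b]$. In polynomial time we can pick an alternative of positive probability for each machine, so that the sum of each function exceeds its expectation by at most $2Lb$.*

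*Proof.* Consider the polytope of all families of distributions that are supported on the alternatives of positive probability and have the same $L$ expected sums. At a vertex, at most $L$ machines use more than one alternative. Decide these arbitrarily. □

A set $S$ of options on one machine may be *labelled* in two ways. The label "regular" is allowed if $p(S)\le1+\varepsilon$. The label $(e,v)$ is allowed if $e\in S$ is long and free and $p(S)\le1+\varepsilon+(1-v)p_e$. For a tracked vector $c$, the *debt* of the labelled set is
$$-c(S)\quad\text{if it is regular},\qquad (\psi(v)-1)\,c(S\setminus\{e\})\quad\text{if its label is }(e,v).$$
The debt lies between $-a(S)/\varepsilon$ and $a(S)/\varepsilon^2$. Statement (d) says that the total debt is at most $\varepsilon\lambda$.

Suppose that machine $i$ has at most two fractional options, and that their values sum to $z_i$. Let $\mathcal S_i$ be the family of sets that consist of all its options of value 1 and of $\lfloor z_i\rfloor$ or $\lceil z_i\rceil$ of the fractional ones. There are at most three such sets, and their incidence vectors are affinely independent. The restriction of $x$ to $E_i$ is a convex combination of them with positive weights $\mu(S)$.

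**Lemma 4.** *If this machine satisfies (3), then a set drawn from $\mu$ can be labelled at random so that its expected debt is at most 0 for every tracked vector.*

*Proof.* We have $\sum_S\mu(S)(p(S)-1)\le0$. So as long as a set $S$ with $p(S)>1$ has positive weight, some set $S'$ with $p(S')<1$ has positive weight too. Define $v$ by $vp(S)+(1-v)p(S')=1$. Remove weight from $S$ and $S'$ in the ratio $v:(1-v)$ until one of them is exhausted. This does not change the sum above. When no such $S$ is left, label all remaining weight regular.

It remains to label the weight removed in one step. By the definition of $\mathcal S_i$, the difference $S\setminus S'$ is a single option $e$, which is fractional and hence free. Therefore
$$p(S)-1=(1-v)\bigl(p(S)-p(S')\bigr)\le(1-v)p_e.$$
If $e$ is not long, label both sets regular. Otherwise give $S$ the label $(e,v)$ and label $S'$ regular. Since $v\psi(v)\le1$ and $S\setminus\{e\}\subseteq S'$, the debt per unit of removed weight is
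$$v(\psi(v)-1)\,c(S\setminus\{e\})-(1-v)\,c(S')\le0.\qquad\square$$

*Proof (of Lemma 2).* We repeatedly move $x$ in a direction supported on its fractional variables, until one more variable becomes integral.

Every machine starts out *open*. As soon as it has at most two fractional options, we *close* it and apply Lemma 4. For each given tracked vector $c$, we then define an affine function $G_{i,c}$ on the convex hull of $\mathcal S_i$. Its value at $S\in\mathcal S_i$ is the expected debt conditional on $S$, rounded up to a multiple of $\delta/m$. At the time of closing, $G_{i,c}(x)\le\delta/m$. Some closed machines will later be *released*, after which they no longer count as closed.

Every move keeps the following quantities constant. We call these conditions the *local equations*.

- For a job, the sum (2).
- For an open machine, its load (3), and also its area if it has at least five fractional options.
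- For a closed machine with two fractional options, the sum of their values.

A closed machine therefore stays in the convex hull of $\mathcal S_i$. When a light machine first has at most four fractional options, its area is still at most $\delta$. From then on, its options of positive value have total area at most $5\delta$. This proves (b).

The *global equations* keep the following quantities constant: $c\cdot x$ for each given vector, the total area, the area on released machines, and $\sum_{i\text{ closed}}G_{i,c}(x)$ for each given tracked vector. There are at most $K'=2K+2\le 3K$ of them.

Consider the bipartite multigraph on jobs and machines whose edges are the fractional options, without isolated vertices. Let vertex $u$ have degree $d_u$ and $k_u$ local equations. Call $u$ *plain* if it is a job of degree 2 or a closed machine of degree 2. Plain vertices have $d_u=2k_u$. Every other vertex has $d_u-2k_u\ge d_u/5$, because jobs have degree at least 2 and open machines have degree at least 3. So the space of directions that satisfy the local equations has dimension at least
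$$\frac12\sum_u(d_u-2k_u)\;\ge\;\frac1{10}\sum_{u\text{ not plain}}d_u. \tag{10}$$
If all vertices are plain, the graph is a union of even cycles, and alternating signs on a cycle give such a direction. Thus the local equations alone always permit a move. The procedure has three phases.

*Phase 1.* Move while the local and global equations together permit it. When this stops, (10) shows that the vertices that are not plain have total degree at most $10K'$. The plain vertices induce paths and cycles.

Let $\ell=16/(\varepsilon^3\lambda)$. Cut each path and cycle into runs of $\ell/\varepsilon$ consecutive machines and one shorter remainder. Any $1/\varepsilon$ consecutive machines completely contain the $1/\varepsilon-1$ jobs between them, so one of these machines has $z_i\ge1-\varepsilon$. Each run thus contains at least $\ell$ machines with $z_i\ge1-\varepsilon$. Among them, release one of smallest area. The released machines have total area at most $2/\ell$, and they have no local equations any more.

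Put two edges in the same *part* if they are connected through vertices other than released machines. Deleting the released machines cuts the paths and cycles into segments with at most $3\ell/\varepsilon$ machines. Each segment meets at most $7\ell/\varepsilon$ edges. A part consists either of the edges of one segment, or of at most $10K'$ edges at vertices that are not plain and the edges of at most $10K'$ segments. So each part has at most $80K'\ell/\varepsilon$ edges.

*Phase 2.* Again move while the local and global equations permit it. No local equation involves two parts. By the argument following (10), each part that still has a fractional option supports a nonzero direction that satisfies the local equations. If there are more than $K'$ such parts, a nontrivial combination of these directions satisfies the global equations too. Hence at most $80K'^2\ell/\varepsilon\le\Lambda$ fractional options remain after this phase.

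*Phase 3.* Drop the global equations and move until $x$ is integral. At most $\Lambda$ variables change, all of them free, which proves (c).

We now choose the labels. A closed machine ends at a set $S_i\in\mathcal S_i$. Lemma 4 provides a distribution of labels conditional on $S_i$, with expected debt at most $G_{i,c}(S_i)$. We select from these distributions by Lemma 3, applied to the debts.

A released machine had load at most 1 when it was closed, and it then had two fractional options with sum $z_i\ge1-\varepsilon$. If $S_i$ contains neither, it is regular. Otherwise let $e$ be the longest of the two that it contains. If it contains only $e$, then $p(S_i)\le1+p_e$. If it contains both, then $p(S_i)\le1+(2-z_i)p_e\le1+(1+\varepsilon)p_e$. So we can use the label $(e,0)$ if $e$ is long, and the regular label otherwise. Let $M^+$ be the set of machines that are not regular. Then (a) holds.

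To prove (d), we follow the sum $\sum_{i\text{ closed}}G_{i,c}(x)$. All closings together raise it by at most $\delta$. The moves of Phases 1 and 2 leave it unchanged. The release raises it by at most $2/(\ell\varepsilon)$. The moves of Phase 3 change at most $\Lambda$ of its terms, each by at most $6\delta/\varepsilon^2$. Selecting the labels adds at most $10K\delta/\varepsilon^2$. Finally, the released machines have total debt at most $(2/\ell+\Lambda\delta)/\varepsilon^2$. The total debt is therefore at most
$$\frac4{\ell\varepsilon^2}+\delta+\frac{(7\Lambda+10K)\delta}{\varepsilon^2}\le\varepsilon\lambda.$$

The number of moves is at most the number of options. Because the values of $G_{i,c}$ were rounded, all equations have coefficients of polynomial size. We can therefore use integer directions of polynomial size. Each move multiplies the common denominator of $x$ by at most one entry of its direction, so the procedure runs in polynomial time. □

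## 5. Three scheduling subroutines

Apply Lemma 2 to the coefficient vectors of (5)–(8), and to the vector that equals $a_e$ on narrow options and 0 elsewhere. This last vector and the vectors of the pool boxes are tracked. From now on every job has a fixed mode and role.

By (c), the leftovers have area at most $3\varepsilon^2$. Those of width greater than $\varepsilon$ thus have total length at most $3\varepsilon$. We run them one after another at the very beginning and disregard them from now on. Every job left on a light machine is then narrow, or is a *pool job*, meaning a job in a pool box.

For $i\in M^+$, let $P_i$ and $X_i$ be the length and the area of its extra job, and let $\psi_i=\psi(v_i)$. For a light machine $i$, let $A_i$ be the area of its narrow jobs other than the extra job, and let $y_{i\beta}$ be the total length of its jobs in pool box $\beta$. Put $A=\sum_iA_i$ and $X=\sum_iX_i$. Let $\eta$ be the area of the jobs on heavy and medium machines.

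Lemma 2 gives the following bounds. The jobs in any box have total length at most $(1+\varepsilon)\lambda$. The pool jobs of any one machine have total length at most $5\delta/\varepsilon\le\varepsilon\lambda$. The extra jobs with window $I$ have total width at most $R_I$. Furthermore,
$$\omega+\eta+A+X\le1+2\varepsilon, \tag{11}$$
$$\sum_{i\in M^+}\psi_i\,y_{i\beta}\le(1+2\varepsilon)\lambda\qquad\text{for every pool box }\beta, \tag{12}$$
$$\sum_{i\in M^+}\psi_iA_i\le A+\varepsilon. \tag{13}$$

**Scheduling the pool boxes.** The first subroutine is the greedy rule known from dense open shop schedules.

**Lemma 5.** *Let $q\ge1$ be an integer. From each pool box of slice $\sigma$, take jobs of total length at most $y$. These jobs can be scheduled within time $y/q+\varepsilon\lambda$ with usage at most $qW_\sigma$.*

*Proof.* Start a job whenever its machine is idle and fewer than $q$ jobs of its box are running. Until a given job completes, its machine is busy or $q$ jobs of its box are running. The first condition holds for at most $\varepsilon\lambda$ time, and the second for at most $y/q$ time. □

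**List scheduling of blocks.** A *block* is a set of jobs of one machine, processed without idle time in order of non-increasing width. We use a variant of Graham's list scheduling [3] for blocks on distinct machines. The blocks are started in a given order. Each one starts at the earliest time, not before the start of its predecessor, at which there is enough resource for its first job. The usage of the blocks already started cannot increase after that time, so the schedule is feasible.

**Lemma 6.** *Suppose that the list begins with blocks of total area $\eta'$ whose jobs have width at most $1/2$, and continues with* fine *blocks, whose jobs have width at most $\varepsilon$.*

*(a) From the time equal to twice the total area onwards, the usage is at most $1/2$.*

*(b) A block that is preceded by fine blocks of total area $b$ starts by time $2\eta'+b/(1-\varepsilon)$.*

*(c) If all blocks are fine and some block starts after time $t$, then its predecessors process area at least $(1-\varepsilon)t$ during $[0,t]$.*

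*Proof.* The usage exceeds $1/2$ until the last start and does not increase afterwards. This gives (a).

Let $t_0$ be the last start among the initial blocks, or 0 if there are none. Then $t_0\le2\eta'$. If a fine block starts at time $t$, its predecessors have usage above $1/2$ on $[0,t_0)$ and above $1-\varepsilon$ on $[t_0,t)$. This gives (c). It also gives $(1-\varepsilon)(t-t_0)\le(\eta'-t_0/2)+b$, which implies (b) because $1/(1-\varepsilon)\le2$. □

**The front and the tail.** Both of our schedules process about a quarter of each pool box at the very end. One of them processes the other three quarters at the beginning. For a slice with $W_\sigma>0$, put
$$q_\sigma=\max\Bigl\{1,\Bigl\lfloor\frac1{2W_\sigma}\Bigr\rfloor\Bigr\},\qquad q'_\sigma=\Bigl\lfloor\frac1{W_\sigma}\Bigr\rfloor.$$
Summing over these slices, define
$$\tau=\sum_\sigma\frac{\lambda}{4q_\sigma}\le\frac14,\qquad \varphi=\sum_\sigma\frac{3\lambda}{4q'_\sigma}.$$

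A *tail* contains jobs of total length at most $(1/4+2\varepsilon)\lambda$ from each pool box. It has one piece of length $\lambda/(4q_\sigma)+3\varepsilon\lambda$ for each slice with $W_\sigma>0$, filled by Lemma 5 with $q=q_\sigma$. The pieces are ordered by increasing distance of their slices from time $1/2$. A tail has length at most $\tau+3\varepsilon$.

A *front* contains jobs of total length at most $(3/4+2\varepsilon)\lambda$ from each pool box. It is scheduled slice by slice by Lemma 5 with $q=q'_\sigma$. It has length at most $\varphi+3\varepsilon$.

**Lemma 7.** *We have $\tau+\varphi\le2\omega$.*

*Proof.* It suffices to show $1/(4q_\sigma)+3/(4q'_\sigma)\le2W_\sigma$. For $W_\sigma$ in $(1/2,1]$, $(1/3,1/2]$ and $(1/4,1/3]$, the left-hand side equals $1$, $5/8$ and $1/2$, respectively. For $W_\sigma\le1/4$, we have $q_\sigma\ge1/(4W_\sigma)$ and $q'_\sigma\ge3/(4W_\sigma)$. □

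A machine with a very long extra job may keep working during the first part of the tail.

**Lemma 8.** *Let a tail be given, together with a feasible schedule of all other jobs. Let $Z\subseteq M^+$ be a set of machines that have no job in the tail, each of which ends with a block containing its extra job. Suppose that the following hold, with all times increased by some $\Delta=O(\varepsilon)$.*

*(i) Every machine outside $Z$ finishes by time $11/4-\tau$.*

*(ii) Every $i\in Z$ finishes by time $11/4-\min\{\tau,(1-P_i)/2\}$.*

*(iii) The usage is at most $1/2$ from time $11/4-\tau$ on.*

*Then all jobs can be scheduled with makespan $11/4+O(\varepsilon)$.*

*Proof.* Start the tail at time $11/4-\tau+\Delta+\varepsilon$. Only machines of $Z$ can still be busy then, so there is no machine conflict. It remains to check the resource.

Suppose that $i\in Z$ overlaps the tail. The overlap is at most $\tau-(1-P_i)/2-\varepsilon$. This forces $P_i>1/2+2\varepsilon$, so the overlap is shorter than $P_i$. Since the block is sorted by width, machine $i$ uses at most the width of its extra job during the overlap.

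The window $I$ of this job has length $|I|\ge P_i-2\varepsilon>1/2$, and hence contains the central interval $[1-|I|,|I|)$. The slices outside this interval contribute at most $2(1-|I|)/4\le(1-P_i)/2+\varepsilon$ to $\tau$. The pieces of the slices inside it come first in the tail, and last at least $\tau-(1-P_i)/2-\varepsilon$. So machine $i$ overlaps only pieces of slices contained in $I$.

Now consider the piece of a slice $\sigma$. If $q_\sigma=1$, the total usage is at most $W_\sigma+\sum_{I\supseteq\sigma}R_I$, which is at most 1 by (1). If $q_\sigma>1$, the piece uses at most $q_\sigma W_\sigma\le1/2$, and the other jobs use at most $1/2$ by (iii). □

## 6. An LP-based (11/4 + ε)-approximation algorithm

The choice between the two schedules depends on a weighted area of the narrow jobs. For $i\in M^+$, let
$$\alpha_i=\begin{cases}\dfrac1{2(1-v_i)}&\text{if }v_i\le1/2,\\[2mm]1&\text{otherwise.}\end{cases}$$
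Put
$$B=A+\sum_{i\in M^+}\alpha_iX_i,\qquad D=\frac34-\tau\in\Bigl[\frac12,\frac34\Bigr].$$

If $B\le D$, we spend one unit of time on a copy of the frame, after which the narrow jobs need little waiting. If $B>D$, then (11) leaves little area for the other jobs, and we can do without the frame.

**Algorithm LP-Margin.** For a given target $C$, search for a frame whose linear program is feasible. If there is none, reject $C$. Otherwise round a solution as in Section 5. Return the schedule of Lemma 9 if $B\le D$, and the schedule of Lemma 10 if $B>D$. Find the target by binary search.

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial time $(11/4+\varepsilon)$-approximation algorithm for unrelated parallel machine scheduling with resource dependent processing times.*

We analyze the two cases in turn.

**Lemma 9.** *If $B\le D$, a schedule of makespan $11/4+O(\varepsilon)$ can be found in polynomial time.*

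*Proof.* We select a set $Q\subseteq M^+$ of machines that run their extra jobs inside the frame and their pool jobs in the tail. Machine $i$ will belong to $Q$ to the extent $\pi_i=\min\{1,\psi_i/4\}$. Thus $\pi_i=1$ if $v_i\le1/4$, and $1-\pi_i=(v_i-1/4)\psi_i$ otherwise.

We first note that
$$(1-\pi_i)(2-v_i)\le\tfrac78\,\alpha_i. \tag{14}$$
This is trivial for $v_i\le1/4$. For $1/4<v_i\le1/2$, the inequality $2(1-\pi_i)\le\alpha_i$ is equivalent to $(2v_i-1)^2\ge0$, and we have $2-v_i\le7/4$. For $v_i>1/2$, the left-hand side of (14) is $9/4-v_i-1/(2v_i)\le9/4-\sqrt2<7/8$.

For $i\in M^+$ with $v_i>1/4$, define
$$d_i=\frac34-(1-v_i)P_i-\min\Bigl\{\tau,\frac{1-P_i}2\Bigr\}.$$
If $i\notin Q$, this will be the deadline for starting its block. The expression is affine in $v_i$. It is nonnegative at $v_i=1/4$ and at least $D$ at $v_i=1$. Hence $d_i\ge\frac43(v_i-\frac14)D$. Also $d_i\ge D-(1-v_i)P_i$.

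For $t>0$ with $t\ge d_i$, the first bound gives
$$1-\pi_i\le\frac34\cdot\frac tD\,\psi_i.$$
The second gives $D\le(2-v_i)\max\{t,P_i\}$, that is,
$$\min\Bigl\{1,\frac t{P_i}\Bigr\}\le(2-v_i)\frac tD.$$
Let $f_i(t)=A_i+\min\{1,t/P_i\}X_i$. This bounds the area that the narrow jobs of machine $i$ can process in $t$ time units. For $0<t<D$, the last two inequalities together with (13), (14) and $B\le D$ yield
$$\sum_{i:\,v_i>1/4,\ d_i\le t}(1-\pi_i)f_i(t)\le\frac tD\Bigl(\frac34(A+\varepsilon)+\frac78\sum_{i\in M^+}\alpha_iX_i\Bigr)\le\frac78t+\varepsilon.$$
By (12), we have $\sum_i\pi_iy_{i\beta}\le(1+2\varepsilon)\lambda/4$ for every pool box. By (14), we have $A+\sum_i(1-\pi_i)X_i\le B\le D$.

Apply Lemma 3, where machine $i\in M^+$ joins $Q$ with probability $\pi_i$. We use one function for each pool box, one for each multiple $t$ of $\varepsilon$ in $(0,D)$, and one for the area of the extra jobs outside $Q$. These are at most $2K$ functions with values in $[0,5\delta/\varepsilon]$, so each error is at most $\varepsilon\lambda$. We obtain $Q$ and $Z=M^+\setminus Q$ such that all $i\in Z$ have $v_i>1/4$, and
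$$\sum_{i\in Q}y_{i\beta}\le\Bigl(\frac14+2\varepsilon\Bigr)\lambda,\qquad \sum_{i\in Z:\,d_i\le t}f_i(t)\le\frac78t+2\varepsilon,\qquad A+\sum_{i\in Z}X_i\le D+\varepsilon \tag{15}$$
for all these $\beta$ and $t$. The schedule has three stages.

*The frame.* Stretch $[0,1)$ by the factor $1+3\varepsilon$. In each stretched slice, run the jobs in each box of a heavy machine one after another. In the same slice, run the pool jobs of the machines outside $Q$, using Lemma 5 with $q=1$. Start each pinned job, and the extra job of each machine in $Q$, at the beginning of its stretched window. It finishes inside that window, because $(1+3\varepsilon)(1-2\varepsilon)\ge1$.

A machine of $Q$ runs only its extra job in this stage, and the other light machines run only pool jobs. A heavy machine has no conflict by the definition of a frame. The usage is at most 1 by (1).

*The blocks.* On each machine, the remaining narrow and leftover jobs form a fine block. By (15), these blocks have total area at most $D+2\varepsilon$. Give the block of $i\in Z$ the deadline $d_i$, and all other blocks the deadline $D$. List schedule the blocks after the first stage by non-decreasing deadline, and measure time from the end of the first stage.

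We claim that a block with deadline $d$ starts by time $d+O(\varepsilon)$. Let $t$ be the smallest multiple of $\varepsilon$ that is at least $\max\{d,20\varepsilon\}$. If $t\ge D$, the claim follows from Lemma 6(b). If $t<D$, all predecessors of the block belong to machines $i\in Z$ with $d_i\le t$. By (15), they process area at most $\frac78t+2\varepsilon<(1-\varepsilon)t$ during $[0,t]$. So the block starts by time $t$, by Lemma 6(c).

*The tail.* By (15), the pool jobs of the machines in $Q$ form a tail. We check the conditions of Lemma 8, omitting terms $O(\varepsilon)$. The first stage has length 1.

A block outside $Z$ has length at most 1, since the machines of $Q$ have already run their extra jobs. It ends by time $1+D+1=11/4-\tau$. The block of $i\in Z$ ends by time
$$1+d_i+1+(1-v_i)P_i=\frac{11}4-\min\Bigl\{\tau,\frac{1-P_i}2\Bigr\}.$$
By Lemma 6(a), the usage is at most $1/2$ from time $1+2D\le11/4-\tau$ on. So Lemma 8 completes the schedule. □

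**Lemma 10.** *If $B>D$, a schedule of makespan $11/4+O(\varepsilon)$ can be found in polynomial time.*

*Proof.* Let $Z=\{i\in M^+\mid v_i<3/4\}$. By (12), the jobs of these machines have total length at most $\frac34(1+2\varepsilon)\lambda$ in each pool box. From each pool box, move jobs of the other machines to the tail, until their total length reaches $\lambda/4$ or none is left. This gives a valid tail, and the remaining pool jobs form a front.

The schedule begins with the front. Next come the jobs of width greater than $1/2$ on heavy machines, one after another. They take time at most twice their area. On each machine, all other jobs outside the tail form a block. We list schedule these blocks in the following order:

1. the heavy and medium machines;
2. the overloaded machines with margin below $1/2$, by non-decreasing margin;
3. the remaining light machines.

The blocks of light machines are fine. Consider a block that is preceded by blocks of light machines of total area $b$. By Lemma 6(b), it starts by time $\varphi+2\eta+b+O(\varepsilon)$. By (11) and Lemma 7, this is at most
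$$2-\tau-2A-2X+b+O(\varepsilon). \tag{16}$$
We always have $b\le A+X$, and $A+X\ge B>3/4-\tau$. So every block starts by time $5/4+O(\varepsilon)$.

A machine $i\in M^+$ with margin $v=v_i<1/2$ starts earlier. The light machines before it have margin at most $v$. By (13),
$$b\le\sum_{h\in M^+:\,v_h\le v}(A_h+X_h)\le vA+\sum_{h\in M^+:\,v_h\le v}X_h+O(\varepsilon).$$
We have $2(1-v)\alpha_h\le1$ if $v_h\le v$, and $2(1-v)\alpha_h\le2$ for all $h$. Also $2-v\ge2(1-v)$. It follows that $2A+2X-b\ge2(1-v)B-O(\varepsilon)$. Since $2-\tau=5/4+D$ and $B>D\ge1/2$, the bound (16) is at most
$$\frac54-(1-2v)D+O(\varepsilon)\le\frac34+v+O(\varepsilon).$$

We check the conditions of Lemma 8, again omitting terms $O(\varepsilon)$. A machine outside $Z$ has load at most $5/4$, so it finishes by time $5/2\le11/4-\tau$. A machine $i\in Z$ with $v_i\ge1/2$ finishes by time $5/4+1+P_i/2$. A machine $i\in Z$ with $v_i<1/2$ finishes by time
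$$\frac34+v_i+1+(1-v_i)P_i=\frac74+P_i+v_i(1-P_i)\le\frac94+\frac{P_i}2.$$
In both cases the bound equals $11/4-(1-P_i)/2$. Finally, by Lemma 6(a), (11) and Lemma 7, the usage is at most $1/2$ from time $\varphi+2(\eta+A+X)\le2-\tau$ on. So Lemma 8 completes the schedule. □

*Proof (of Theorem 1).* For fixed $\varepsilon$, each target $C$ is processed in polynomial time. If $C$ is rejected, then $C$ is smaller than the optimal makespan, by Lemma 1. Otherwise Lemma 9 or Lemma 10 gives a schedule of makespan $(11/4+O(\varepsilon))C$, including the leftovers that were run first.

The total length of a sequential schedule is a target that is not rejected. Binary search therefore finds an integer $C$ that is not rejected, such that $C=1$ or $C-1$ is rejected. This $C$ is at most the optimal makespan. Dividing $\varepsilon$ by a suitable absolute constant completes the proof. □

## 7. Special cases and compact encodings

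Identical and dedicated machines are special cases of our model. The theorem also extends to tradeoffs that have too many breakpoints to be listed.

**Corollary 1.** *Suppose that the processing times $p_{ijs}$ are positive integers, non-increasing in $s$, and computable in polynomial time, with $k$ given in binary. For every fixed $\varepsilon>0$, there is a deterministic polynomial time $(11/4+\varepsilon)$-approximation algorithm for unrelated, identical and dedicated machines.*

*Proof.* For each admissible pair $(i,j)$ and each integer $h\ge0$, keep only the smallest $s$ with $p_{ijs}\le(1+\varepsilon)^h$, if there is one. This leaves polynomially many modes, and they can be found by binary search. Every mode can be replaced by a kept mode that uses no more of the resource and is longer by a factor of at most $1+\varepsilon$. Stretching an optimal schedule shows that the optimum grows by at most this factor. Now apply Theorem 1 and rescale $\varepsilon$. □

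This improves the guarantee $3.5+\varepsilon$ of [11] for identical machines and the guarantee $3+\varepsilon$ of [7] for dedicated machines.

## 8. Concluding remarks

The approximation threshold of the problem is now known to lie between $3/2$ and $11/4$, assuming P≠NP. We do not claim that our analysis is tight. A guarantee below 2 would also be a guarantee below 2 for $R||C_{\max}$, so the natural next question is whether $2+\varepsilon$ can be reached.

The enumeration of frames makes our algorithm impractical. It would be interesting to know whether margins can be combined with a small linear program, such as the one in [6], to obtain a fast algorithm with guarantee below 3.

## References

1. S. Bruchhold, M. Mnich, K. Tammemaa, M. Weber, M. Xefteris and B. Zondervan, Diverse schedules for makespan minimization on unrelated machines, arXiv:2610.28514 (2026).
2. W. Fernandez de la Vega and G. S. Lueker, Bin packing can be solved within $1+\varepsilon$ in linear time, *Combinatorica* **1** (1981), 349–355.
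3. R. L. Graham, Bounds for certain multiprocessing anomalies, *Bell System Technical Journal* **45** (1966), 1563–1581.
4. F. Grandoni, R. Ravi, M. Singh and R. Zenklusen, New approaches to multi-objective optimization, *Mathematical Programming* **146** (2014), 525–554.
5. A. Grigoriev, M. Sviridenko and M. Uetz, Unrelated parallel machine scheduling with resource dependent processing times, Proc. IPCO 2005, *Lecture Notes in Computer Science* 3509, 182–195.
6. A. Grigoriev, M. Sviridenko and M. Uetz, Machine scheduling with resource dependent processing times, *Mathematical Programming* **110** (2007), 209–228.
7. A. Grigoriev and M. Uetz, Scheduling jobs with time-resource tradeoff via nonlinear programming, *Discrete Optimization* **6** (2009), 414–419.
8. D. S. Hochbaum and D. B. Shmoys, Using dual approximation algorithms for scheduling problems: theoretical and practical results, *Journal of the ACM* **34** (1987), 144–162.
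9. K. Jansen, M. Maack and M. Rau, Approximation schemes for machine scheduling with resource (in-)dependent processing times, *ACM Transactions on Algorithms* **15**(3) (2019).
10. K. Jansen and M. Rau, Closing the gap for single resource constraint scheduling, Proc. ESA 2021; arXiv:2107.01613.
11. H. Kellerer, An approximation algorithm for identical parallel machine scheduling with resource dependent processing times, *Operations Research Letters* **36** (2008), 157–159.
12. V. S. A. Kumar, M. V. Marathe, S. Parthasarathy and A. Srinivasan, Approximation algorithms for scheduling on multiple machines, Proc. FOCS 2005, 254–263.
13. J. K. Lenstra, D. B. Shmoys and É. Tardos, Approximation algorithms for scheduling unrelated parallel machines, *Mathematical Programming* **46** (1990), 259–271.
14. P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Annals of Probability* **18** (1990), 1269–1283.
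15. M. Niemeier and A. Wiese, Scheduling with an orthogonal resource constraint, *Algorithmica* **71** (2015), 837–858.
16. D. B. Shmoys and É. Tardos, An approximation algorithm for the generalized assignment problem, *Mathematical Programming* **62** (1993), 461–474.
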